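\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identifying the random data of a nonlinear neural field\\ from the law of its solution}
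\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the law of the solution to a neural field equation with random data determines the laws of the data, when neither the synaptic kernel, nor the firing rate, nor the forcing is observed. We assume that the initial condition, the forcing, and the pair formed by kernel and firing rate are independent. Kernel and forcing are continuous, with norms having all moments. The firing rate is uniformly bounded, tends to zero at $-\infty$, and is uniformly analytic on an open set which contains the initial values of the forcing with positive probability. If the initial condition has full support, we prove that the law of the solution on an arbitrarily short time interval determines the law of the forcing, and all moments of the product of kernel and firing rate. It determines the law of this product if the kernel norm has an exponential moment. For uniformly bounded kernels and firing rates that are uniformly analytic on the whole line, an arbitrarily small infinite Karhunen--Lo\`eve perturbation of the initial condition suffices. Counterexamples show that identification fails for linear neural fields, for finitely many observation times, and under stretched exponential moments.
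\end{abstract}

\section{Introduction}\label{sec:intro}
Cortical activity varies from one trial of an experiment to the next, and from one subject to another. This variability may originate in the connections of the tissue, in the excitability of its neurons, or in inputs from regions that are not being recorded. Telling these sources apart is difficult, because usually only the activity can be measured.

Avitabile, Cavallini, Dubinkina, and Lord~\cite{ACDL} have formulated neural field equations in which all these sources are present at once, as independent random fields. They proved that the solution is a random variable which inherits measurability and integrability from the data, and in~\cite{ACDL2} they analysed schemes for computing its statistics. Their theory defines a forward map for uncertainty quantification (UQ), which takes the laws of the data to the law of the solution. In this paper we ask whether that map is injective. Any attempt to estimate the sources of variability from repeated recordings, Bayesian or otherwise, presupposes a positive answer.

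\subsection*{The model, and related inverse problems}
We consider the neural field~\cite{Amari,WC}
\begin{equation}\label{eq:NF}
\begin{aligned}
&\partial_t u(x,t)=-u(x,t)+\int_D w(x,y)f(u(y,t))\,dy+g(x,t), && (x,t)\in D\times[0,T],\\
&u(x,0)=v(x), && x\in D,
\end{aligned}
\end{equation}
with random synaptic kernel $w$, firing rate $f$, forcing $g$, and initial condition $v$. Only $u$ is observed, and none of the four laws is assumed to be known or parametric.

Inverse problems for \eqref{eq:NF} have been studied for deterministic kernels. Potthast and beim Graben~\cite{PbG} construct kernels that reproduce prescribed trajectories for a given firing rate, and show that this problem is ill-posed; see~\cite{Alswaihli} for equations with delays. For deterministic systems driven by known inputs there are uniqueness theorems, for instance for recurrent networks~\cite{AS} and for analytic systems~\cite{BHOT}. In our setting the input is hidden, and each trajectory comes with a new kernel and a new firing rate. Problems in which a distribution of parameters is the unknown are called distributional, or populational, inverse problems. Vadeboncoeur, Girolami, and Stuart~\cite{VGS} give algorithms for them, with parametrised laws and additive Gaussian observation noise of unknown covariance.

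The closest results on uniqueness that we know concern regression with random coefficients. Indeed, at time zero \eqref{eq:NF} reads
\begin{equation}\label{eq:regression}
\partial_tu(x,0)+u(x,0)=g(x,0)+\int_D w(x,y)f(v(y))\,dy .
\end{equation}
For known $f$ and fixed $x$, this is a regression on $f(v)$ with random intercept and slopes. The law of the coefficients of one such equation is identified under conditions on the support of the regressors and on moments~\cite{BH,BM}, also with infinitely many regressors~\cite{GG}. But the law of $w$ includes the dependence between different points $x$, and Masten~\cite{Masten} proved that for several equations with common regressors the joint law of the coefficients is \emph{not} identified. One must therefore use later times, at which the regressor $f(u)$ depends on both the kernel and the forcing.

\subsection*{A motivating example}
One realisation of $u$ says nothing about the kernel: any other kernel produces the same trajectory if we adjust $g$. Independence forbids this adjustment, but it does not settle the problem. Consider two patches of tissue that receive no input, start at voltages $v_1,v_2$, and project to two further patches through a random $2\times2$ matrix $B$. The currents received by the latter are
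\[
B\,\bigl(f(e^{-t}v_1),\,f(e^{-t}v_2)\bigr)^{\mathsf T}.
\]
Let $B$ be either a uniformly distributed rotation or a uniformly distributed reflection. If $f$ is linear, then each trial applies $B$ to multiples of a single vector, and the two ensembles give the same law for the currents. If $f$ is a logistic function, then the vector typically turns as time passes, and reveals the sign of $\det B$. We will show that this advantage of the nonlinear model survives in the presence of recurrent connections, a random firing rate, and a hidden forcing which is merely continuous in time.

\subsection*{Summary of main results}
Kernel and firing rate enter \eqref{eq:NF} only through the \emph{coupling}
\begin{equation}\label{eq:coupling}
k(x,y,\xi)=w(x,y)f(\xi),
\end{equation}
so the most one can hope to identify is the laws of $v$, $g$, and $k$. We assume that $v$, $g$, and $(w,f)$ are independent, and that $w$ and $g$ are continuous with norms in every $L^p$, $p<\infty$. We also assume that $|f|\le1$, that $f(-\infty)=0$, and that $f$ is uniformly analytic on an open set containing the values of $g(\cdot,0)$ with positive probability (Hypotheses~\ref{hyp:ind}--\ref{hyp:an}). Within this class, and for every $T>0$, we prove the following.
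\begin{enumerate}
\item If $v$ has full support in $C(D)$, then the law of $u$ determines the law of $g$ and all moments of $k$. If $\|w\|_\infty$ has an exponential moment, it determines the law of $k$ (Theorem~\ref{thm:main}). If, moreover, $w$ and $f$ are independent, $f(+\infty)=1$, and $w$ is not almost surely zero, it determines the laws of all four data (Corollary~\ref{cor:four}).
\item If the kernel is bounded uniformly in the random variable, and $f$ is uniformly analytic on $\R$, full support is not needed. It suffices that $v$ be a series with independent, continuously distributed coefficients, whose modes span a dense subspace of $C(D)$. The fluctuations of $v$ may be bounded and arbitrarily small (Theorem~\ref{thm:KL}).
\item The law of the kernel is not determined if $u$ is observed at finitely many times, or if the exponential moment is weakened to a stretched exponential one. If the bounded firing rate is replaced by a linear one, even the second moments of the kernel are not determined (Propositions~\ref{prop:linear} and~\ref{prop:tails}).
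\end{enumerate}

The proof has three parts. First, rapidly oscillating initial conditions, in the sense of Young measures~\cite{Ball}, silence the tissue except for $n$ dilute subpopulations. We differentiate once with respect to the size of each, as in the method of higher-order linearisation~\cite{KLU}, and obtain a tree expansion~\cite{Butcher} which is linear in the $n$th moments of $k$. Second, a short-time limit removes the recurrent terms, and shows that the difference between the moments of two candidate couplings solves a system of Euler-type differential equations. Third, we prove that this system has no nonzero solution in the relevant class, using a Mellin transform and an argument in the style of Carlson's theorem~\cite[\S5.8]{Titchmarsh}. The boundedness of $f$ is decisive in this last part.

\subsection*{Overview}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} states the hypotheses and the problem. Section~\ref{sec:dilute} derives the tree expansion, from which the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:KL} treats small fluctuations in the initial condition, Section~\ref{sec:limits} gives the counterexamples, and Section~\ref{sec:conclusions} lists open questions. Two technical proofs are in the appendix.

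\section{Mathematical setting and notation}\label{sec:notation}
The cortex $D$ is the closure of a nonempty bounded open subset of $\R^d$, and $J=[0,T]$ with $T>0$. We write $\N=\{1,2,\ldots\}$ and $\N_n=\{1,\ldots,n\}$, and use standard multi-index notation. For an $n$-tuple $x$ and a permutation $\pi$ of $\N_n$ we set $x_\pi=(x_{\pi(1)},\ldots,x_{\pi(n)})$. The letter $C$ denotes deterministic constants which may change from line to line.

The space $BC^1(\R)$ consists of the bounded $C^1$ functions with bounded derivative. We denote by $\cD_n$ the real linear span of the products $\mu_1(\xi_1)\cdots\mu_n(\xi_n)$ with $\mu_i\in C_c^\infty(\R)$. The span is unchanged if each $\mu_i$ is required to be a probability density.

For random fields with continuous realisations, $X\sim\tilde X$ means that they have the same law, that is, the same finite-dimensional distributions. A $C(D)$-valued random variable has \emph{full support} if it belongs to each open ball with positive probability. Gaussian fields with Mat\'ern or squared exponential covariance are examples. Finally, we set
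\[
(Wh)(x)=\int_Dw(x,y)h(y)\,dy,\qquad (Kh)(t)=\int_0^te^{-(t-s)}h(s)\,ds .
\]

\section{Identification problem with random data}\label{sec:problem}
A \emph{model} is a quadruple $(w,f,g,v)$ of strongly measurable random variables with values in $C(D\times D)$, $BC^1(\R)$, $C(D\times J)$, and $C(D)$, respectively. Each realisation of the data gives a unique solution $u\in C^1(J,C(D))$ to \eqref{eq:NF}; see~\cite[Theorem 4.2]{ACDL}. By Gr\"onwall's lemma $u$ depends continuously on the data, so it is a random variable whether or not the data are independent.

\subsection{Hypotheses on the random data}
Our first hypothesis is weaker than~\cite[Hypothesis 3.2]{ACDL}, since $w$ and $f$ may depend on each other.

\begin{hypothesis}[Independence]\label{hyp:ind}
The random variables $v$, $g$, and $(w,f)$ are mutually independent.
\end{hypothesis}

\begin{hypothesis}[Moments and normalisation]\label{hyp:mom}
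The norms $\kappa_w=\|w\|_\infty$ and $\kappa_g=\|g\|_\infty$ have finite moments of all orders. Almost surely, $|f|\le1$ and $f(\xi)\to0$ as $\xi\to-\infty$.
\end{hypothesis}

A random amplitude in $f$ can be moved into $w$. The limit at $-\infty$ removes an evident ambiguity: for a deterministic kernel, a constant added to $f$ can be compensated by a deterministic change in $g$.

\begin{hypothesis}[Analyticity near the initial forcing]\label{hyp:an}
There are an open set $O\subset\R$ and a constant $A$, both deterministic, such that almost surely $f$ is smooth on $O$ with
\[
|f^{(j)}(\xi)|\le A^{j+1}j!,\qquad \xi\in O,\quad j\ge0 .
\]
In addition, $\Prob\bigl(g(x,0)\in O\text{ for all }x\in D\bigr)>0$.
\end{hypothesis}

\begin{remark}
The logistic rate $1/(1+e^{-\mu^*(\xi-h^*)})$, with any random threshold $h^*$ and a random steepness $0<\mu^*\le\bar\mu$, has modulus at most $1$ in the strip $|\im\xi|\le\pi/(2\bar\mu)$. It therefore satisfies Hypothesis~\ref{hyp:an} with $O=\R$. The hypothesis also holds for every random $BC^1$ rate that vanishes below a fixed level $h_0$, provided that $\max_xg(x,0)<h_0$ with positive probability. In that case $O=(-\infty,h_0)$.
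\end{remark}

\begin{problem}[Identification from the law of the solution]\label{prob:id}
Let $(w,f,g,v)$ and $(\tilde w,\tilde f,\tilde g,\tilde v)$ be models whose solutions satisfy $u\sim\tilde u$. Decide whether $v\sim\tilde v$, $g\sim\tilde g$, and $k\sim\tilde k$, where $k$ and $\tilde k$ are the couplings \eqref{eq:coupling}.
\end{problem}

The converse implication holds under Hypothesis~\ref{hyp:ind}, because the Picard iterates for \eqref{eq:NF} are measurable functions of $(v,g,k)$.

\subsection{The total current}
Instead of $u$ we work with the total current $I=\partial_tu+u$, for which $u=e^{-t}v+KI$. For a deterministic initial condition $\eta\in C(D)$, the current $I[\eta]$ is the unique solution in $C(D\times J)$ to
\begin{equation}\label{eq:current}
I[\eta]=g+Wf\bigl(e^{-t}\eta+KI[\eta]\bigr).
\end{equation}

\begin{lemma}[Conditioning on the initial condition]\label{lem:cond}
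If two models satisfy Hypothesis~\ref{hyp:ind} and $u\sim\tilde u$, then $v\sim\tilde v$, and $I[\eta]\sim\tilde I[\eta]$ for every $\eta$ in the support of the law of $v$.
\end{lemma}
\begin{proof}
Since $v=u(\cdot,0)$ and $\partial_tu$ is a limit of difference quotients, we have $(v,I)\sim(\tilde v,\tilde I)$. Let $\Lambda$ be a finite real linear combination of point evaluations on $D\times J$, and set
\begin{equation}\label{eq:H}
H(\eta)=\E\,e^{\mathrm i\Lambda I[\eta]}-\E\,e^{\mathrm i\Lambda\tilde I[\eta]} .
\end{equation}
By independence, $\E[b(v)H(v)]=0$ for every bounded Borel function $b$, so $H(v)=0$ almost surely. As $H$ is continuous on $C(D)$, it vanishes on the support.
\end{proof}

We say that two models \emph{have the same response} if $I[\eta]\sim\tilde I[\eta]$ for all $\eta\in C(D)$.

\section{Response to dilute initial conditions}\label{sec:dilute}
In this section we consider two models which satisfy Hypotheses~\ref{hyp:ind} and~\ref{hyp:mom} and have the same response. We fix $n\in\N$, and derive a linear identity for the difference of their $n$th moments,
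\begin{equation}\label{eq:Delta}
\Delta(x,y,\xi)=\E\prod_{i=1}^nk(x_i,y_i,\xi_i)-\E\prod_{i=1}^n\tilde k(x_i,y_i,\xi_i),
\qquad x,y\in D^n,\quad\xi\in\R^n .
\end{equation}
The function $\Delta$ is bounded and continuous.

\subsection{The dilute equation}
For $i\in\N_n$ choose a probability density $\mu_i\in C_c^\infty(\R)$ and a function $\phi_i\in C(D)$ with $0\le\phi_i\le1$. We think of a tissue in which, near the point $y$, a fraction $\eps_i\phi_i(y)$ of the neurons has initial voltages distributed according to $\mu_i$, while all remaining neurons start at $-\infty$. The mean firing rate of subpopulation $i$ is
\[
F_i(t,z)=\int_\R f(e^{-t}\xi+z)\mu_i(\xi)\,d\xi .
\]
This function is smooth, and $|\partial_z^jF_i|\le e^{jT}\|\mu_i^{(j)}\|_{L^1}$ on $J\times\R$. For $\eps\in\R^n$ let $I^\eps\in C(D\times J)$ be the unique solution to the Volterra equation
\begin{equation}\label{eq:dilute}
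I^\eps=g+\sum_{i=1}^n\eps_i\,W\bigl[\phi_i\,F_i(t,KI^\eps)\bigr].
\end{equation}

\begin{lemma}[Dilute limit]\label{lem:dilute}
For every $\eps\in[0,1/n]^n$ we have $I^\eps\sim\tilde I^\eps$. In particular, $g\sim\tilde g$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We observe the current at finitely many \emph{sensors} $l\in\N_L$, with positions $p_l\in D$ and times $\tau_l\in J$. Repetitions are allowed. Set $\Phi(I)=\prod_{l}I(p_l,\tau_l)$.

\begin{lemma}[Differentiation at the silent state]\label{lem:taylor}
The mapping $\eps\mapsto I^\eps$ is smooth from $\R^n$ to $C(D\times J)$, and
\[
\E\,\partial_{\eps_1}\!\cdots\partial_{\eps_n}\Phi(I^\eps)\big|_{\eps=0}
=\E\,\partial_{\eps_1}\!\cdots\partial_{\eps_n}\Phi(\tilde I^\eps)\big|_{\eps=0}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Expansion over forests}
In this mixed derivative each subpopulation acts exactly once, either on a sensor or on another subpopulation. A \emph{forest} $\cT$ assigns to each \emph{vertex} $i\in\N_n$ a parent, which is another vertex or a sensor. We require that following parents from any vertex leads to a sensor, and that each sensor has at most one child. Given $y\in D^n$, a forest determines three objects:
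\begin{itemize}
\item the multi-index $c$, where $c_i$ is the number of children of vertex $i$, so that $|c|\le n-1$;
\item the point $X\in D^n$, with $X_i=p_l$ if the parent of $i$ is sensor $l$, and $X_i=y_j$ if it is vertex $j$;
\item the measure $\nu_\cT$ on $J^n$ which sets $t_i=\tau_l$ if the parent of $i$ is sensor $l$, and integrates $t_i$ over $[0,t_j]$ with weight $e^{-(t_j-t_i)}$ if the parent is vertex $j$.
\end{itemize}
The total mass of $\nu_\cT$ is at most $(\max_l\tau_l)^{|c|}$. For $\mu\in\cD_n$ and $t,z\in\R^n$ we define
\begin{equation}\label{eq:S}
S_\mu(x,y;t,z)=\int_{\R^n}\Delta\bigl(x,y,(e^{-t_i}\xi_i+z_i)_{i\in\N_n}\bigr)\,\mu(\xi)\,d\xi .
\end{equation}
Differentiation in $t_i$ replaces $\mu$ by $\partial_i(\xi_i\mu)$, and differentiation in $z_i$ replaces it by $-e^{t_i}\partial_i\mu$. Hence every derivative of $S_\mu$ in $(t,z)$ is continuous and bounded on $D^n\times D^n\times J^n\times\R^n$.

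\begin{proposition}[Forest identity]\label{prop:forest}
For every $\mu\in\cD_n$, every choice of sensors, and every $y\in D^n$,
\begin{equation}\label{eq:forest}
\sum_\cT\E\Bigl[\prod_{l\ \mathrm{childless}}g(p_l,\tau_l)
\int\partial_z^cS_\mu\bigl(X,y;t,Z(t)\bigr)\,\nu_\cT(dt)\Bigr]=0,
\end{equation}
where $Z_i(t)=(Kg)(y_i,t_i)$.
\end{proposition}
\begin{proof}
By linearity we may take $\mu=\mu_1\otimes\cdots\otimes\mu_n$ with probability densities $\mu_i$. For a nonempty $B\subset\N_n$, let $I_B$ be the derivative of $I^\eps$ at $\eps=0$, taken once in each $\eps_i$ with $i\in B$. Since $I^0=g$, the chain rule applied to \eqref{eq:dilute} gives
\[
I_B=\sum_{i\in B}\sum_{\Pi}W\Bigl[\phi_i\,\partial_z^{|\Pi|}F_i(t,Kg)\prod_{B'\in\Pi}KI_{B'}\Bigr],
\]
where $\Pi$ runs over the partitions of $B\setminus\{i\}$, and $|\Pi|$ is the number of blocks. By induction, $I_B$ is a sum over the rooted trees with vertex set $B$. Leibniz' rule distributes the vertices among the sensors, and we find that $\partial_{\eps_1}\!\cdots\partial_{\eps_n}\Phi(I^\eps)|_{\eps=0}$ equals
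\[
\int_{D^n}\prod_i\phi_i(y_i)\sum_\cT\ \prod_{l\ \mathrm{childless}}g(p_l,\tau_l)
\int\prod_iw(X_i,y_i)\,\partial_z^{c_i}F_i\bigl(t_i,Z_i(t)\bigr)\,\nu_\cT(dt)\,dy .
\]
We take expectations, first over $(w,f)$ and then over $g$, and subtract the same expression for the second model. Since $g\sim\tilde g$, Lemma~\ref{lem:taylor} shows that the left-hand side of \eqref{eq:forest}, as a function of $y$, integrates to zero against $\prod_i\phi_i(y_i)$. This function is continuous and the $\phi_i$ are arbitrary, so it vanishes everywhere on $D^n$.
\end{proof}

Because \eqref{eq:forest} holds for all sensors and all $y$, we may fix $y$ first and then place sensors at the points $y_i$.

\section{Identifiability of the random data}\label{sec:main}
We keep the assumptions of Section~\ref{sec:dilute}. We fix $y\in D^n$ and a finite set $P\subset D$ containing $y_1,\ldots,y_n$, and omit $y$ from the arguments of $S_\mu$.

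The recurrent terms in \eqref{eq:forest} are those with $c\ne0$. Over a short time they are not automatically smaller than the others, because each time integration comes with a derivative in $z$. They do, however, use fewer sensors, and we exploit this by taking increments in time.

Call $\mu\in\cD_n$ \emph{$N$-flat} if, for every $x\in P^n$, all derivatives of $S_\mu(x;t,z)$ of order less than $N$ vanish at $(t,z)=(0,0)$. For $\gamma\in\R^n$ set $\partial_i^\gamma=\partial_{t_i}+\gamma_i\partial_{z_i}$. Let $\Gamma\subset\R^n$ be the support of the law of
\[
G=\bigl(g(y_1,0),\ldots,g(y_n,0)\bigr).
\]

\begin{lemma}[Short-time limit]\label{lem:short}
Let $x\in P^n$, $a\in\N^n$, and let $\mu$ be $|a|$-flat. Then
\begin{equation}\label{eq:Q}
Q_a(\gamma):=\sum_\pi(\partial^\gamma)^{a_\pi}S_\mu(x_\pi;0,0)=0\qquad\text{for all }\gamma\in\Gamma,
\end{equation}
where the sum is over the permutations of $\N_n$.
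\end{lemma}
\begin{proof}
Set $N=|a|\ge n$. Let $\Psi$ be a monomial in $n$ variables, $s\in(0,1]^n$, and $0<\delta\le T$. We use $n$ \emph{active} sensors, with positions $x_1,\ldots,x_n$ and times $\tau_l\in\{0,\delta s_l\}$. We add \emph{passive} sensors at time $0$ and at the positions $y_i$, with multiplicities such that the product of the values of $g$ over them is $\Psi(G)$. We then take in \eqref{eq:forest} the difference between $\tau_l=\delta s_l$ and $\tau_l=0$, successively for each $l\in\N_n$. The set of forests does not depend on the times, and every forest has $X\in P^n$.

For $t\in[0,\delta]^n$ we have $|Z_i(t)|\le\delta\kappa_g$. Flatness and Taylor's theorem give
\[
|\partial_z^cS_\mu(X;t,Z(t))|\le C\bigl(\delta(1+\kappa_g)\bigr)^{N-|c|}.
\]
As $\nu_\cT$ has mass at most $\delta^{|c|}$, it follows that
\begin{equation}\label{eq:termbound}
\Bigl|\int\partial_z^cS_\mu(X;t,Z(t))\,\nu_\cT(dt)\Bigr|\le C\delta^N(1+\kappa_g)^N .
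\end{equation}
Suppose that an active sensor $l$ is childless in $\cT$. Then the integral does not depend on $\tau_l$, and the difference in $\tau_l$ produces the factor $g(x_l,\delta s_l)-g(x_l,0)$, which tends to zero almost surely as $\delta\to0$. By \eqref{eq:termbound}, Hypothesis~\ref{hyp:mom}, and dominated convergence, this forest contributes $o(\delta^N)$.

In the remaining forests all $n$ active sensors have a child. There are only $n$ vertices, so each vertex $i$ is attached to the active sensor $\pi(i)$, for some permutation $\pi$. Thus $c=0$, $X=x_\pi$, and all passive sensors are childless. Since $(Kg)(y_i,t)=G_it+o(t)$, Taylor's theorem gives
\[
\delta^{-N}S_\mu\bigl(x_\pi;\delta s_\pi,Z(\delta s_\pi)\bigr)\longrightarrow
\sum_{|b|=N}\frac{s^b}{b!}\,(\partial^{G})^{b_\pi}S_\mu(x_\pi;0,0).
\]
This holds also when some $s_l$ are replaced by $0$, and the successive differences remove the monomials in which some $b_l$ is zero. Dividing by $\delta^N$ and using dominated convergence once more, we obtain
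\[
\sum_{b\in\N^n,\ |b|=N}\frac{s^b}{b!}\,\E\bigl[\Psi(G)Q_b(G)\bigr]=0,\qquad s\in(0,1]^n .
\]
Hence $\E[\Psi(G)Q_a(G)]=0$ for all monomials $\Psi$, and so for all polynomials. The choice $\Psi=Q_a$ gives $Q_a(G)=0$ almost surely, which implies \eqref{eq:Q}.
\end{proof}

By duality, Lemma~\ref{lem:short} will turn into a system of differential equations for $\Delta$. The next result shows that such a system forces $\Delta$ to vanish. We write $\theta_i=\xi_i\partial_{\xi_i}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let both models satisfy Hypothesis~\ref{hyp:an} with the same set $O$. Let $\gamma\in O^n$, and set $m_x(\xi)=\Delta(x,y,\gamma+\xi)$ for $x\in P^n$. Suppose that for all $a\in(\N_n)^n$ and $x\in P^n$ there are constants $\beta^{a,x}_{b,c,x'}$ such that
\begin{equation}\label{eq:euler}
\sum_\pi\theta^{a_\pi}m_{x_\pi}
=\sum_{x'\in P^n}\ \sum_{|b|+|c|<|a|}\beta^{a,x}_{b,c,x'}\,\theta^b\partial^cm_{x'}
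\end{equation}
as distributions tested against $\cD_n$. Then $m_x=0$ for all $x\in P^n$.
\end{lemma}
\begin{proof}
With $h_i=f(\gamma_i+\cdot)$ and $w_x=\prod_iw(x_i,y_i)$ we have
\begin{equation}\label{eq:mx}
m_x(\xi)=\E\Bigl[w_x\prod_ih_i(\xi_i)\Bigr]-\E\Bigl[\tilde w_x\prod_i\tilde h_i(\xi_i)\Bigr].
\end{equation}
We may take the same $A$ in both models. Choose $0<r\le1/(2A)$ with $[\gamma_i-r,\gamma_i+r]\subset O$ for all $i$. Almost every realisation $h$ of $h_i$ or $\tilde h_i$ is continuous and satisfies
\begin{equation}\label{eq:class}
|h|\le1\ \text{ on }\R,\qquad
h(\xi)=\sum_{j\ge0}q_j\xi^j\ \text{ on }[-r,r],\qquad |q_j|\le A(2r)^{-j}.
\end{equation}

\emph{Step 1: a Mellin transform.} For $h$ as in \eqref{eq:class} and $\re\alpha>0$ define
\[
\cM h(\alpha)=\frac{\sin\pi\alpha}{\pi}\Bigl(\sum_{j\ge0}\frac{q_jr^{j-\alpha}}{j-\alpha}
+\int_r^\infty h(\xi)\xi^{-\alpha-1}\,d\xi\Bigr).
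\]
Since $|\sin(\pi\alpha)/(j-\alpha)|\le\pi e^{\pi|\im\alpha|}$, this function is holomorphic, and uniformly in $h$
\begin{equation}\label{eq:type}
|\cM h(\alpha)|\le Ce^{C|\alpha|}\bigl(1+1/\re\alpha\bigr).
\end{equation}
For $0<\re\alpha<1$ it is given by the absolutely convergent integral
\begin{equation}\label{eq:strip}
\cM h(\alpha)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\bigl(h(\xi)-h(0)\bigr)\xi^{-\alpha-1}\,d\xi .
\end{equation}
For $\alpha\in\mathbb C^n$ with all $\re\alpha_i>0$, let $M_x(\alpha)$ be obtained from \eqref{eq:mx} by replacing $h_i(\xi_i)$ with $\cM h_i(\alpha_i)$, and $\tilde h_i(\xi_i)$ with $\cM\tilde h_i(\alpha_i)$. Each $M_x$ is holomorphic. We write $\|M(\alpha)\|=\max_{x\in P^n}|M_x(\alpha)|$.

\emph{Step 2: transforming the equations.} In one variable, $\cM h(\alpha)$ is the pairing of $h$ with the homogeneous distribution $U_\alpha=\pi^{-1}\sin(\pi\alpha)\,\xi_+^{-\alpha-1}$. This family is entire in $\alpha$, and satisfies $(\xi U_\alpha)'=-\alpha U_\alpha$ and $U_\alpha'=(\alpha+1)U_{\alpha+1}$; see~\cite[\S3.2]{Hormander}. The transpose of $\mathcal L=\theta^b\partial^c$ therefore acts as
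\[
\mathcal L^{\mathsf T}U_\alpha=(-1)^c\,\alpha^b(\alpha+1)\cdots(\alpha+c)\,U_{\alpha+c}.
\]
To use $U_\alpha$ as a test function, take $\chi\in C_c^\infty(-r,r)$ equal to $1$ near $0$, and standard mollifiers $\varrho_j$, and set
\[
U_{\alpha,j}=(\chi U_\alpha)*\varrho_j+\chi(\cdot/j)(1-\chi)U_\alpha\in C_c^\infty(\R).
\]
Then $\langle h,\mathcal L^{\mathsf T}U_{\alpha,j}\rangle\to\langle h,\mathcal L^{\mathsf T}U_\alpha\rangle$, with a bound that is uniform in $h$ for large $j$. For the first summand this holds because \eqref{eq:class} bounds each derivative of $h$ on $(-r,r)$. For the second, it holds because $|h|\le1$ and the image of that summand under $\mathcal L^{\mathsf T}$ is bounded by $C(1+|\xi|)^{-1-\re\alpha}$, uniformly in $j$.

We test \eqref{eq:euler} against $U_{\alpha_1,j}\otimes\cdots\otimes U_{\alpha_n,j}$, and let $j\to\infty$ under the expectations in \eqref{eq:mx}. Since $|a|\le n^2$, we find
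\begin{equation}\label{eq:recurrence}
\Bigl|\sum_\pi\alpha^{a_\pi}M_{x_\pi}(\alpha)\Bigr|
\le C(1+|\alpha|)^{|a|-1}\max_{|c|\le n^2}\|M(\alpha+c)\| .
\end{equation}
Here $c$ runs over multi-indices, and $C$ does not depend on $\alpha$.

\emph{Step 3: separating the permutations.} Fix $\sigma\in(0,1)^n$ with distinct entries. Choose $\rho>0$ such that every $\lambda\in\mathbb C^n$ with $|\lambda-\sigma|_\infty\le\rho$ has distinct nonzero entries. On this set the Vandermonde matrix $V=(\lambda_i^{\,j})_{j,i\in\N_n}$ has a bounded inverse. Since $\lambda^{a_\pi}=\prod_l\lambda_{\pi^{-1}(l)}^{a_l}$, we have
\[
\sum_{a\in(\N_n)^n}\ \prod_{l=1}^n(V^{-1})_{l,a_l}\ \sum_\pi\lambda^{a_\pi}M_{x_\pi}(\alpha)=M_x(\alpha).
\]
Let $\alpha=\zeta\lambda$, where $\zeta\in\mathbb C$, $|\zeta|\ge1$, $|\lambda-\sigma|_\infty\le\rho$, and all $\re\alpha_i>0$. Dividing \eqref{eq:recurrence} by $|\zeta|^{|a|}$, we conclude that
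\begin{equation}\label{eq:gain}
\|M(\alpha)\|\le\frac{C}{|\zeta|}\max_{|c|\le n^2}\|M(\alpha+c)\| .
\end{equation}

\emph{Step 4: the transform vanishes.} Let $\re\zeta\ge1$. Estimate \eqref{eq:gain} applies at every point $\zeta\sigma+c$ with $c$ a multi-index and $|c|\le\rho|\zeta|$. We may thus iterate it $\lfloor\rho|\zeta|/n^2\rfloor$ times, starting from $\zeta\sigma$, and then use \eqref{eq:type}. This gives
\[
\|M(\zeta\sigma)\|\le Ce^{C|\zeta|}\,\bigl(C/|\zeta|\bigr)^{\lfloor\rho|\zeta|/n^2\rfloor},\qquad\re\zeta\ge1 .
\]
For every $R>0$, the function $e^{R(\zeta-1)}M_x(\zeta\sigma)$ therefore tends to zero as $|\zeta|\to\infty$ in this half-plane. The maximum principle yields
\[
|M_x(\zeta\sigma)|\le e^{-R(\re\zeta-1)}\sup_{\re\zeta'=1}|M_x(\zeta'\sigma)| ,
\]
and the supremum is finite. Letting $R\to\infty$, and then $\zeta\downarrow1$, we get $M_x(\sigma)=0$. The admissible $\sigma$ form an open subset of $\R^n$, so the holomorphic function $M_x$ vanishes identically.

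\emph{Step 5: inversion.} Let $m_x^\circ$ be obtained from \eqref{eq:mx} by replacing $h_i(\xi_i)$ with $h_i(\xi_i)-h_i(0)$, and likewise for $\tilde h_i$. By \eqref{eq:strip} and Step 4,
\[
\int_{(0,\infty)^n}m_x^\circ(\xi)\prod_i\xi_i^{-\alpha_i-1}\,d\xi=0
\qquad\text{whenever all }\re\alpha_i=\tfrac12 .
\]
In the variables $\log\xi_i$ this is the Fourier transform of a continuous integrable function. Hence $m_x^\circ=0$ on $(0,\infty)^n$. A reflection $\xi_i\mapsto-\xi_i$ preserves \eqref{eq:class} and changes only the signs of some constants in \eqref{eq:euler}. The same argument thus applies in each orthant, and $m_x^\circ=0$ on $\R^n$.

It follows that $m_x$ is a sum of functions each of which is independent of at least one variable. Its mixed increment over any box is then zero, that is,
\[
\E\Bigl[w_x\prod_i\bigl(h_i(\xi_i)-h_i(\xi_i')\bigr)\Bigr]
=\E\Bigl[\tilde w_x\prod_i\bigl(\tilde h_i(\xi_i)-\tilde h_i(\xi_i')\bigr)\Bigr],\qquad\xi,\xi'\in\R^n .
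\]
Letting all $\xi_i'\to-\infty$ and using Hypothesis~\ref{hyp:mom}, we obtain $m_x(\xi)=0$.
\end{proof}

We can now answer Problem~\ref{prob:id}.

\begin{theorem}[Identifiability of the random data]\label{thm:main}
Let $T>0$, and let two models satisfy Hypotheses~\ref{hyp:ind}--\ref{hyp:an} with the same set $O$. Assume that $v$ has full support in $C(D)$, and that $u\sim\tilde u$ on $D\times[0,T]$. Then:
\begin{enumerate}
\item $v\sim\tilde v$ and $g\sim\tilde g$;
\item for all $n\in\N$, $x,y\in D^n$, and $\xi\in\R^n$,
\[
\E\prod_{i=1}^nw(x_i,y_i)f(\xi_i)=\E\prod_{i=1}^n\tilde w(x_i,y_i)\tilde f(\xi_i);
\]
\item if, in addition, $\E\exp(c_0\kappa_w)<\infty$ for some $c_0>0$, then $k\sim\tilde k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: initial condition and forcing.} By Lemma~\ref{lem:cond}, $v\sim\tilde v$ and the models have the same response. This is the only use of full support. Lemma~\ref{lem:dilute} gives $g\sim\tilde g$.

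\emph{Step 2: moments of the coupling.} Fix $n$, $y$, and $P$ as above. By Hypothesis~\ref{hyp:an} we have $\Prob(G\in O^n)>0$, so there is a point $\gamma\in\Gamma\cap O^n$. Define $m_x$ as in Lemma~\ref{lem:rigid}, and change coordinates from $(t,z)$ to $(t,z')$ by $z_i=\gamma_i(1-e^{-t_i})+z_i'$. With $\hat\mu=\mu(\gamma+\cdot)$, the function \eqref{eq:S} becomes
\[
\hat S_\mu(x;t,z')=\int_{\R^n}m_x\bigl((e^{-t_i}\xi_i+z_i')_i\bigr)\hat\mu(\xi)\,d\xi ,
\]
so that
\[
\partial_t^b\partial_{z'}^c\hat S_\mu(x;0,0)=(-1)^{|b|}\langle\theta^b\partial^cm_x,\hat\mu\rangle .
\]
The change of coordinates fixes the origin and preserves the order of vanishing there. Hence $\mu$ is $N$-flat if and only if $\hat\mu$ lies in the common kernel of the finitely many linear functionals
\begin{equation}\label{eq:functionals}
\theta^b\partial^cm_{x'},\qquad |b|+|c|<N,\quad x'\in P^n .
\end{equation}
For such $\mu$, $x\in P^n$, and $|b|=N$, the chain rule gives $\partial_t^b\hat S_\mu(x;0,0)=(\partial^\gamma)^bS_\mu(x;0,0)$. Lemma~\ref{lem:short} therefore says that, for $a\in\N^n$ with $|a|=N$, the functional $\sum_\pi\theta^{a_\pi}m_{x_\pi}$ on $\cD_n$ vanishes on this common kernel. It is then a linear combination of the functionals \eqref{eq:functionals}, which is \eqref{eq:euler}. Lemma~\ref{lem:rigid} gives $\Delta(x,y,\cdot)=0$ for all $x\in P^n$. Since $n$ and $y$ are arbitrary, and $P$ may contain any $n$ further points, statement 2 follows.

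\emph{Step 3: law of the coupling.} A finite linear combination of values of $k$ is bounded by $C\kappa_w$. Under the additional assumption its moment generating function is finite near zero, so its law is the only one with its moments. By statement 2 and the Cram\'er--Wold theorem, $k\sim\tilde k$.
\end{proof}

Statement 2 needs no exponential moment, and applies for instance to continuous lognormal kernels. For saturating firing rates and four independent sources, as in~\cite{ACDL}, the two factors of the coupling can be separated.

\begin{corollary}[Four independent sources]\label{cor:four}
Assume the hypotheses of Theorem~\ref{thm:main}, including the exponential moment. Suppose that in both models the kernel and the firing rate are independent, and the firing rate tends to $1$ at $+\infty$ almost surely. If $\Prob(w\ne0)>0$, then
\[
w\sim\tilde w,\qquad f\sim\tilde f,\qquad g\sim\tilde g,\qquad v\sim\tilde v .
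\]
\end{corollary}
\begin{proof}
Since $w=\lim_{\xi\to\infty}k(\cdot,\cdot,\xi)$, we have $(w,k)\sim(\tilde w,\tilde k)$. On the event $\{w\ne0\}$,
\[
f(\xi)=\langle k(\cdot,\cdot,\xi),w\rangle_{L^2(D\times D)}\big/\|w\|^2_{L^2(D\times D)} .
\]
The conditional laws of the two firing rates, given a nonzero kernel, thus agree. By independence they are the unconditional laws.
\end{proof}

\section{Karhunen--Lo\`eve initial conditions}\label{sec:KL}
The dilute limit uses very negative and rapidly oscillating initial voltages. In UQ computations, on the other hand, initial conditions are often series with bounded coefficients, which never take such values. For analytic firing rates this makes no difference. Analytic continuation plays a similar role for regressors of limited variation in~\cite{BM,GG}.

\begin{hypothesis}[Series initial condition]\label{hyp:KL}
The initial condition is $v=\bar v+\sum_{j\ge1}Y_j\psi_j$, where $\bar v,\psi_j\in C(D)$ are deterministic and the series converges almost surely in $C(D)$. The functions $\psi_j$ span a dense subspace of $C(D)$. The real random variables $Y_j$ are independent, and each has a density.
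\end{hypothesis}

For example, if $\|\psi_j\|_\infty\le1$ and $Y_j$ is uniform on $[-2^{-j}\delta,2^{-j}\delta]$, then $\|v-\bar v\|_\infty\le\delta$, and $\delta>0$ is arbitrary.

\begin{theorem}[Identifiability from small fluctuations]\label{thm:KL}
Let two models satisfy Hypotheses~\ref{hyp:ind}--\ref{hyp:an} with $O=\R$, and let $\|w\|_\infty$ and $\|\tilde w\|_\infty$ be essentially bounded. If $v$ satisfies Hypothesis~\ref{hyp:KL} and $u\sim\tilde u$, then $v\sim\tilde v$, $g\sim\tilde g$, and $k\sim\tilde k$.
\end{theorem}
\begin{proof}
By the proof of Theorem~\ref{thm:main}, it suffices to show that the models have the same response, that is, that each function $H$ in \eqref{eq:H} vanishes on $C(D)$.

The firing rate extends holomorphically to the strip $|\im\xi|<r=1/(2A)$, where $f$ and $f'$ have deterministic bounds. On the set of $u\in C(D;\mathbb C)$ with $\|\im u\|_\infty<r$, the vector field of \eqref{eq:NF} is then holomorphic and has a deterministic Lipschitz constant $L_0$. It is real for real $u$, so solutions with complex initial value $\eta$ satisfy $\|\im u(t)\|_\infty\le e^{L_0t}\|\im\eta\|_\infty$. Consequently $I[\eta]$ is defined on $J$, and holomorphic in $\eta$, for $\|\im\eta\|_\infty<re^{-L_0T}$. On this set $I[\eta]-g$ has a deterministic bound, and $g$ is real, so $e^{\mathrm i\Lambda I[\eta]}$ has a deterministic bound as well. The same holds for the second model. It follows that $H$ is real analytic on every finite-dimensional affine subspace of $C(D)$.

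Almost surely, the tails $\sum_{j>m}Y_j\psi_j$ tend to zero and each belongs to the support of its own law. Fix one such realisation, and call these tails $\eta_m$. By independence,
\[
\bar v+\eta_m+\sum_{j\le m}s_j\psi_j
\]
belongs to the support of the law of $v$ whenever each $s_j$ belongs to the support of the law of $Y_j$. These $s$ form a set of positive Lebesgue measure in $\R^m$. By Lemma~\ref{lem:cond} and analyticity, $H$ vanishes on $\bar v+\eta_m+\operatorname{span}\{\psi_1,\ldots,\psi_m\}$. The union of these sets over $m$ is dense in $C(D)$, and $H$ is continuous.
\end{proof}

Some randomness in $v$ is indispensable. If $v$ is deterministic, then the model with zero kernel and with forcing equal to the current $I$, paired with any deterministic firing rate, satisfies Hypothesis~\ref{hyp:ind} and has the same solution.

\section{Limits to identifiability}\label{sec:limits}
Our counterexamples use feedforward kernels. Choose disjoint closed balls $D_0,D_1\subset D$. Take linearly independent $e_1,\ldots,e_n\in C(D)$ supported in $D_1$, and linearly independent $e_1',\ldots,e_n'\in C(D)$ supported in $D_0$, all of norm $1$. To an $n\times n$ matrix $B$ we associate the kernel
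\[
w_B(x,y)=\sum_{i,j}B_{ij}\,e_i(x)\,e_j'(y).
\]
If $g$ vanishes on $D_0\times J$, then $u=e^{-t}v$ on $D_0$, and
\begin{equation}\label{eq:feedforward}
I(x,t)=g(x,t)+\sum_ie_i(x)\bigl(BR(t)\bigr)_i,\qquad
R_j(t)=\int_De_j'(y)f\bigl(e^{-t}v(y)\bigr)\,dy .
\end{equation}
In both propositions, $v$ has an arbitrary law and is independent of the other data. The first is a dynamical form of the obstruction for common regressors found in~\cite{Masten}.

\begin{proposition}[Linear fields, and finitely many times]\label{prop:linear}
Let $g=0$.
\begin{enumerate}
\item For $f(\xi)=\xi$, there are two uniformly bounded random kernels with different second moments whose solutions have the same law, for every $T$.
\item For every deterministic $f\in BC^1(\R)$ and $n\ge2$, there are two uniformly bounded random kernels with different $n$th moments such that $(u(\cdot,0),u(\cdot,t_1),\ldots,u(\cdot,t_{n-1}))$ has the same law for both, for every choice of $t_1,\ldots,t_{n-1}$.
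\end{enumerate}
\end{proposition}
\begin{proof}
Let $B^\pm$ be uniformly distributed on the orthogonal $n\times n$ matrices of determinant $\pm1$. The determinant of $B$ is a homogeneous polynomial of degree $n$ in finitely many values of $w_B$, so $w_{B^+}$ and $w_{B^-}$ have different $n$th moments. Any $n-1$ vectors in $\R^n$ are fixed by some reflection $\Sigma$, and $B^+\Sigma\sim B^-$. Their images under $B^+$ and under $B^-$ therefore have the same joint law.

We condition on $v$ and use \eqref{eq:feedforward}. For statement 1 take $n=2$. Then $R(t)=e^{-t}R(0)$, so the solution depends on $B$ only through $BR(0)$. For statement 2, the observed values depend on $B$ only through the images of the $n-1$ vectors $(KR)(t_j)$.
\end{proof}

The next construction uses the classical fact that distinct characteristic functions can agree on an interval~\cite[\S XV.2a]{Feller}. Because the firing rate is bounded, one forcing can hide the difference between two kernels for all initial conditions at once.

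\begin{proposition}[Stretched exponential moments do not suffice]\label{prop:tails}
Let $f(\xi)=1/(1+e^{-\xi})$, $T>0$, and $0<q<1$. There are two models satisfying Hypotheses~\ref{hyp:ind}--\ref{hyp:an}, with this firing rate and with the same laws for $g$ and $v$, such that
\[
\E\exp\bigl(\|w\|_\infty^q\bigr)+\E\exp\bigl(\|\tilde w\|_\infty^q\bigr)<\infty,\qquad u\sim\tilde u,\qquad w\not\sim\tilde w .
\]
\end{proposition}
\begin{proof}
Choose $1<s<1/q$ and a nonzero function $\psi$ of Gevrey class $s$ supported in $(-\frac12,\frac12)$. Its Fourier transform satisfies $|\hat\psi(b)|\le C\exp(-|b|^{1/s}/C)$; see~\cite[Chapter 1]{Rodino}. Let $p$ be the probability density proportional to $|\hat\psi|^2$. Its characteristic function $\chi$ is supported in $(-1,1)$. Hence $\tilde p(b)=p(b)(1+\cos2b)$ is a different probability density, and its characteristic function
\[
\tilde\chi=\chi+\tfrac12\chi(\cdot+2)+\tfrac12\chi(\cdot-2)
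\]
equals $\chi$ on $[-1,1]$. Take $n=1$, and let the scalars $B$ and $\tilde B$ have densities $p$ and $\tilde p$. The kernels $w_B$ and $w_{\tilde B}$ have different laws and the required moments.

Each function $(\xi\partial_\xi)^jf$ is bounded, so $R$ in \eqref{eq:feedforward} is bounded in $C^4(J)$, uniformly in $v$. Its expansion $R=\sum_{j\ge0}r_j\mathsf T_j$ in the Chebyshev polynomials of $J$ therefore satisfies $|r_j|\le C(1+j)^{-4}$. Set $\ell_j=\ell(1+j)^{-2}$, with a constant $\ell$ so large that $\sum_j|r_j|/\ell_j\le1$ for every $v$. In both models we use the forcing
\[
g(x,t)=e_1(x)g_0(t),\qquad g_0=\sum_{j\ge0}\ell_jY_j\mathsf T_j ,
\]
where the $Y_j$ have density $p$ and are independent of each other and of the remaining data. Since $\|\mathsf T_j\|_\infty=1$, the norm $\kappa_g$ has all moments.

By \eqref{eq:feedforward}, $I=e_1(x)\,(g_0+BR)(t)$. For a finite real linear combination $\Lambda$ of point evaluations on $J$,
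\[
\E\bigl[e^{\mathrm i\Lambda(g_0+BR)}\,\big|\,v\bigr]=\chi(\Lambda R)\prod_{j\ge0}\chi(\ell_j\Lambda\mathsf T_j).
\]
For the second model the first factor is $\tilde\chi(\Lambda R)$. If the infinite product is nonzero, then $|\Lambda\mathsf T_j|\le1/\ell_j$ for all $j$, so $|\Lambda R|\le1$ and the first factors agree. Thus $(v,I)\sim(\tilde v,\tilde I)$, and $u\sim\tilde u$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Under Hypotheses~\ref{hyp:ind}--\ref{hyp:an}, with a sufficiently rich random initial condition and an exponential moment for the kernel, the forward UQ map of a nonlinear neural field loses only the way in which the coupling is factored into kernel and firing rate. Exponential moments appear in~\cite[Section 4.1]{ACDL} for the linear forward problem, while the nonlinear forward problem does not need them. Proposition~\ref{prop:tails} shows that a tail condition returns in the nonlinear inverse problem, and Proposition~\ref{prop:linear} shows that no tail condition rescues the linear one.

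Our results concern uniqueness from the exact law of fully observed trajectories. They provide no stability estimate, and we expect the reconstruction to be severely ill-conditioned. We do not know whether Hypothesis~\ref{hyp:an} can be dropped, or whether the forcing may be allowed to depend on the kernel. It would also be useful to know which finite-dimensional initial conditions suffice, and what remains true for the spatially projected equations of~\cite{ACDL}, in which the dilute limit is not available.

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Fix $\eps\in[0,1/n]^n$. Choose $R>0$ such that all $\mu_i$ are supported in $(-R,R)$. On the compact metrisable space $\Xi=[-\infty,R]$ consider the probability measures
\[
\nu_y=\sum_i\eps_i\phi_i(y)\,\mu_i(\xi)\,d\xi+\Bigl(1-\sum_i\eps_i\phi_i(y)\Bigr)\delta_{-\infty},\qquad y\in D .
\]
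For $j\in\N$, partition $D$ into finitely many Borel cells of diameter at most $1/j$. Lebesgue measure has no atoms, so there is a measurable $\hat\eta_j\colon D\to\Xi$ which pushes Lebesgue measure on each cell $Q$ forward to $\int_Q\nu_y\,dy$. By Lusin's theorem there is a continuous $\eta_j\colon D\to[-j,R]$ which equals $\max(\hat\eta_j,-j)$ outside a set of measure at most $1/j$. For $h\in C(D\times\Xi)$, uniform continuity gives
\begin{equation}\label{eq:young}
\int_Dh(y,\eta_j(y))\,dy\longrightarrow\int_D\int_\Xi h(y,\xi)\,\nu_y(d\xi)\,dy .
\end{equation}
The convergence is uniform for $h$ in compact subsets of $C(D\times\Xi)$. The sequence $\eta_j$ is deterministic and does not depend on the model.

Fix a realisation of the data. Since $f(-\infty)=0$, the function
\[
(x,t,y,\xi)\mapsto w(x,y)f\bigl(e^{-t}\xi+KI^\eps(y,t)\bigr)
\]
is continuous on $D\times J\times D\times\Xi$, with value $0$ at $\xi=-\infty$. By \eqref{eq:young} and \eqref{eq:dilute}, the residual
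\[
d_j=g+Wf(e^{-t}\eta_j+KI^\eps)-I^\eps
\]
tends to zero uniformly on $D\times J$. Comparing with \eqref{eq:current} and using Gr\"onwall's lemma, we find
\[
\|I[\eta_j]-I^\eps\|_\infty\le\|d_j\|_\infty\exp\bigl(T|D|\kappa_w\|f'\|_\infty\bigr)\longrightarrow0 .
\]
The same holds for the second model. As $I[\eta_j]\sim\tilde I[\eta_j]$ for all $j$, we conclude that $I^\eps\sim\tilde I^\eps$. The case $\eps=0$ gives $g\sim\tilde g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
The right-hand side of \eqref{eq:dilute} is smooth in $(\eps,I)\in\R^n\times C(D\times J)$, and its derivative in $I$ is a Volterra operator. The implicit function theorem gives the smoothness of $\eps\mapsto I^\eps$.

Suppose first that $\kappa_w\le1$ and $|\eps|\le1$. For $|a|\ge1$, the derivative $\partial_\eps^aI^\eps$ solves a linear Volterra equation whose kernel has a deterministic bound. Its source is built from $w$, the $\phi_i$, the bounded functions $\partial_z^jF_i$, and products of $K\partial_\eps^bI^\eps$ with $1\le|b|<|a|$. Induction and Gr\"onwall's lemma give $\|\partial_\eps^aI^\eps\|_\infty\le C$ for $1\le|a|\le n+1$.

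In general set $\kappa=1+\kappa_w$. Equation \eqref{eq:dilute} is unchanged if $(w,\eps)$ is replaced by $(w/\kappa,\kappa\eps)$, so
\[
\|\partial_\eps^aI^\eps\|_\infty\le C\kappa^{|a|}\qquad\text{if }\kappa|\eps|\le1,\quad1\le|a|\le n+1 .
\]
Moreover $\|I^\eps\|_\infty\le\kappa_g+C\kappa|\eps|$ for all $\eps$. Let $\mathcal P(\eps)$ be the Taylor polynomial of degree $n$ of $\Phi(I^\eps)$ at $0$. We claim that
\[
|\Phi(I^\eps)-\mathcal P(\eps)|\le C(\kappa+\kappa_g)^L(\kappa|\eps|)^{n+1},\qquad|\eps|\le1 .
\]
For $\kappa|\eps|\le1$ this is Taylor's theorem. For $\kappa|\eps|>1$, the bound holds separately for $\Phi(I^\eps)$ and for each term of $\mathcal P$.

By Hypothesis~\ref{hyp:mom}, it follows that $\E\Phi(I^\eps)=\E\mathcal P(\eps)+O(|\eps|^{n+1})$, and likewise for the second model. By Lemma~\ref{lem:dilute}, the polynomial $\E\mathcal P-\E\tilde{\mathcal P}$ is $O(|\eps|^{n+1})$ on $[0,1/n]^n$. Its degree is at most $n$, so it is zero. Its coefficient of $\eps_1\cdots\eps_n$ gives the statement.
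\end{proof}

\end{document}
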